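# The Optimal Throughput–Latency–Memory Trade-off for LLM Inference

Claude

*Autonomous unpublished manuscript*

A Large Language Model (LLM) server can answer a new request sooner by slowing the responses it is already streaming, as far as their Time Between Tokens (TBT) deadlines and its memory allow. We determine how much this can gain near capacity.

The deadlines of all user tiers and the memory size enter through one number $\Omega$, the value of a fractional knapsack problem. For $r$ nodes at load $\rho$, put $\sigma=r(1-\rho)$. The least possible mean Time To First Token (TTFT) is
$$\frac{\kappa\xi}{\sigma}\,e^{-\sigma\Omega/\xi},$$
where $\kappa$ and $\xi$ are explicit constants of the workload. This holds up to an additive constant and factors $1+o(1)$ in the prefactor and the exponent, as $\Omega\to\infty$ and $\rho\to1$ with $r/(1-\rho)=e^{o(\Omega)}$.

The lower bound allows arbitrary routing, arbitrary batching and free migration. It is attained by the Timetabled Deferral (TIDE) scheduler, which never migrates a request, never overflows memory, tiles optimally, and delivers only an exponentially small fraction of tokens late. As a consequence, we find the optimal serving capacity for a given TTFT target. We also exhibit loads at which TIDE has bounded mean TTFT, while that of Sarathi-Serve, RAD and every statically disaggregated system diverges.

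## 1 Introduction

***Objectives for LLM serving.*** A request first has its prompt processed, in the *prefill-phase*. It then produces an unknown number of output tokens, one per batch, in the *decode-phase*. Its Key-Value (KV) cache occupies GPU memory until it finishes. An operator wants high throughput and low TTFT, and must respect a TBT deadline that depends on the user's tier.

***The gap between theory and practice.*** Bari, Hegde and de Veciana [4] give two schedulers for this problem. The first, RAD, is provably throughput optimal but has no latency guarantee. The second, SLAI, postpones each decode-iteration until its deadline is near and spends the time saved on prefills. SLAI halves the median TTFT in their experiments, but it is not analyzed. They expect it to be hard to combine optimal tiling, optimal resource allocation, low TTFT and low TBT. This leaves open the question behind both schedulers:

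> Given the load, the TBT deadlines and the memory, how small can TTFT be, and which system achieves it?

***Challenges.*** Postponed work must be done later, and too much of it may fall due at once. Serving a token early moves all later deadlines of that request forward. Output lengths are hidden, and both the cost and the memory of a request grow as it runs. Efficient batches need enough requests at the same node, and a started request is costly to move.

***Our approach.*** We regard the streaming requests as a store of unfinished work. Work kept in this store delays nobody's first token. We compute the size $\Omega$ of the store and prove that no system can keep more. We then design a scheduler that fills the store before it lets a long queue form.

***Contributions.***

1. *A lower bound for all systems.* We bound the mean TTFT of every resource planner and scheduler near capacity. The bound is uniform in the number of nodes, the deadlines and the memory. See Theorem 1.
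2. *A matching scheduler.* TIDE is throughput optimal and attains the bound. It needs the output-length distribution but not the arrival rate. Only one tier needs a long deadline. When prefill and decode tokens can share a tile, the other deadlines may be as short as one batch. See Theorem 2.
3. *The optimal serving capacity.* For a fixed, sufficiently large target on mean TTFT, the spare capacity needed is $(1+o(1))\,\xi\log\Omega/\Omega$ nodes, independently of the cluster size. Corollary 1 gives the general formula.
4. *Insights for practical systems.* Never deferring, and statically separating prefill from decode, each lose an unbounded factor in TTFT. See Section 5.

### 1.1 Related Work

*1.1.1 Queueing analysis of LLM inference.* Throughput optimality is established in [4, 5], and stability under a memory constraint in [13]. Fluid models have been used to optimize throughput [2], holding costs [11] and revenue on many GPUs [12]. The last of these admits latency indicators as constraints. The effect studied here comes from random fluctuations below capacity, which a fluid limit removes. An approximate model of TTFT and TBT appears in [16]. To our knowledge, no earlier work gives matching bounds on TTFT subject to per-token deadlines.

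*1.1.2 Scheduling policies.* Sarathi-Serve [1] places every decode-phase request in every batch. DistServe [20] runs the two phases on separate nodes. Wang et al. [18] use cumulative token deadlines and describe decode slack as a reservoir. TIDE forms its batches as Sarathi-Serve and RAD do, and takes the first three levels of its priority order from SLAI.

*1.1.3 Heavy-traffic control.* Reducing a control problem to the placement of workload is a classical idea [8]. It has been applied to deadlines [6, 15], deadlines with feedback [9], and finite or shared buffers [3, 17]. An exponential factor of the above form occurs for limited processor sharing [19]. The results in [3, 6, 9, 15, 17, 19] are diffusion limits for one server without batching. Our bounds concern long-run averages, hold for many batch servers without migration, and allow $\sigma\Omega\to\infty$, which is the range needed for bounded TTFT. We also use the $c\mu$ principle, the exponential drift method [7], and the $(1+\beta)$-choice rule with its potential function [14].

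## 2 Background

We need the following facts about an M/G/1 queue with job size $X\le X_{\max}$ and load $1-\varepsilon$. Put $\xi=\mathbb E[X^2]/(2\mathbb E[X])$. Starting from an empty queue, the workload increases stochastically to a limit $V_\varepsilon$. Its mean is $(1-\varepsilon)\xi/\varepsilon$, by the Pollaczek–Khinchine formula.

Let $\theta>0$ solve $(1-\varepsilon)(\mathbb E e^{\theta X}-1)=\theta\,\mathbb E X$. Kingman's martingale bounds [10] give, for $x\ge0$,
$$e^{-\theta(x+X_{\max})}\le \mathbb P(V_\varepsilon>x)\le e^{-\theta x}. \tag{1}$$
A Taylor expansion shows that $\theta=(1+O(\varepsilon))\,\varepsilon/\xi$.

## 3 LLM Inference System Model

### 3.1 Requests and batches

There are $r$ identical nodes, initially empty. Requests arrive as a Poisson process of rate $\lambda$. Each has a *type* $k$ from a finite set. The type is visible on arrival and records the prompt length $L^P$, the tier, and any prediction of the output length.

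The number $L^D\ge1$ of decode-iterations is bounded, and is learned only when the last one ends. The pairs $(k,L^D)$ are i.i.d., and $\mathbb P(L^D\ge2)>0$. A batch contains prompt chunks and at most one decode-iteration per request. It runs without preemption, for a time determined by its contents.

**Assumption 1.** *Each prompt token and each decode-iteration has a positive* work*, determined by its type and position. A batch lasts at least as long as its total work, and is called* tight *if equality holds. For some integer $b$, one of the following holds.*

- **(M)** *Mixed tiling: every batch of exactly $b$ tokens is tight.*
- **(A)** *Aligned tiling: prompt lengths are multiples of $b$. A batch is tight if it consists of $b$ decode-iterations, or of one chunk of $b$ prompt tokens ending at a multiple of $b$.*

Case (M) includes the staircase model of [5], with $b$ the token budget, and permits any additional per-token attention cost.

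Case (A) includes the batch time in [4, Eq. (7)], for a fixed tile configuration in which $t_{\rm row}$ and $t_{\rm red}$ divide $b=t_{\rm col}$. Only the prefill attention term needs checking. For a constant $a$, a chunk of $q$ tokens ending at position $n$ costs at least $2an\max(b,q)$, with equality for aligned chunks. Assign work $a(2i-1+b)$ to position $i$. The chunk then has work $aq(2n-q+b)\le2an\max(b,q)$, with equality when $q=b$.

We call the request distribution and the batch times the *primitives*. They are fixed throughout. Let $X$ be the work of a request and $X^P$ its prefill work, with maxima $X_{\max}$ and $X^P_{\max}$. Let $k^*$ attain $R^*=\max_k\mathbb E[X\mid k]$, and define
$$\mu=\frac1{\mathbb EX},\qquad \xi=\frac{\mathbb E[X^2]}{2\mathbb EX},\qquad \kappa=\frac{\mathbb EX}{R^*},\qquad \rho=\frac{\lambda}{r\mu}=1-\varepsilon,\qquad \sigma=r\varepsilon .$$
No system is stable when $\rho>1$, so $\sigma$ is the spare capacity measured in nodes.

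### 3.2 Policies and latency metrics

Each node can hold the KV cache of $M$ tokens. A *policy* is any non-anticipating resource planner and scheduler that respects this limit. It may migrate requests at no cost. As in the theory of [4], requests are neither dropped nor evicted.

Type $k$ has a TBT deadline $D_k>0$. A request is *waiting* until its first output token. Afterwards it is *overdue* whenever more than $D_k$ has passed since its latest token, and *on time* otherwise. Define
$$\mathrm{TTFT}=\limsup_{t\to\infty}\frac1{\lambda t}\int_0^t\mathbb E[\text{number waiting at time }\tau]\,d\tau .$$
Define $\mathrm{Tard}$ in the same way from the overdue requests. These are the Little's-law expressions for the mean TTFT and for the mean total time per request by which deadlines are exceeded.

### 3.3 Deferral capacity

A request is in *stage* $s=(k,i)$ if it has type $k$, has produced $i\ge1$ tokens, and needs another. For each stage that can occur, let

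- $v_s=\mathbb P(\text{type }k,\ L^D>i)$ be the probability of reaching it;
- $R_s$ be the conditional mean of the remaining work on entering it;
- $m_s=L^P+i$ be its memory, and $D_s=D_k$ its deadline.

**Definition 1 (Deferral capacity).**
$$\Omega=\max\Big\{\mu\sum_s v_sR_sx_s\ :\ 0\le x_s\le D_s,\quad \mu\sum_s v_sm_sx_s\le M\Big\}. \tag{2}$$

If requests pause for time $x_s$ in stage $s$, a fully loaded node has on average $\mu v_sx_s$ of them in that stage. Thus (2) maximizes the stored work subject to deadlines and memory. Fix an optimal solution $x$ and put $H=\sum_s x_s$.

**Remark 1.** We let the first decode-iteration produce the first token, as in [16]. In [4] the last prefill-iteration does so. Under that convention Theorem 2 holds unchanged, and Theorem 1 holds with one more stage per type in (2).

## 4 A Latency Optimal Inference System

TIDE has one small parameter $\delta>0$. Define the planned pauses and three thresholds by
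$$y_s=(x_s-\delta\Omega)\,\mathbf 1\{x_s\ge2\delta\Omega\},\qquad \Omega'=\mu\sum_s v_sR_sy_s,\qquad M'=\mu\sum_s v_sm_sx_s,\qquad h=\delta^2\Omega .$$

### 4.1 Resource planner

A request at node $\nu$ is either *admitted* or *held*. Only unstarted requests of type $k^*$ are ever held. Let $N^h_\nu$ be their number.

Let $A_\nu$ be the remaining time of the current batch plus the conditional mean work of all unscheduled tokens of admitted requests. The *load* of the node is $W_\nu=A_\nu+R^*N^h_\nu$. Both are measured at integer times, and each measurement governs the next unit interval.

*Routing.* Each arrival samples two nodes uniformly and independently. With probability $1-\delta^4$ it joins the first. Otherwise it joins the less loaded one, with ties going to the first.

*Admission.* If $A_\nu>\Omega'$, each arrival of type $k^*$ is held with probability $\delta^3$. If $A_\nu\le\Omega'$, the oldest held request, if any, is admitted at each ring of a Poisson clock of rate $\delta^3$. All other arrivals are admitted at once.

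### 4.2 TIDE: A latency optimal scheduler

A request of type $k$ admitted as above at time $z_0$ receives a *timetable* of wake times
$$z_i=z_0+y_{(k,1)}+\dots+y_{(k,i)} .$$
It is *fresh* until it first joins the *running* set, from which batches are formed. If it enters stage $(k,i)$ before time $z_i$, it is *parked* and keeps its cache. A parked request is *asleep* before $z_i$ and *due* from $z_i$ on. A due request is *critical* once it is more than $h$ past $z_i$.

When the node needs more work, it *rushes* a sleeping request. A rushed request runs until it finishes and is never parked again. This is the central design choice. Early service only deletes entries from the timetable and never shifts them, so it cannot create a later burst of deadlines.

Call the running set *complete* if it can supply a tight batch. Under (M), this means that its decode-phase requests and its unprocessed prompt tokens together number at least $b$. Under (A), it means that the set contains a prefill-phase request or has $b$ members. Let $m_{\max}$ be the largest possible cache of one request.

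**Algorithm 1: TIDE.** Whenever the GPU is free and the node is nonempty:

1. Remove finished requests. Consider each unrushed running request that has just entered a stage before its wake time. Park it if the parked caches would then total at most $M'-bm_{\max}$. Otherwise rush it, and call this a *refusal*.
2. While the running set is incomplete, add the first available request in this order:
   - (i) critical requests, earliest wake time first;
   - (ii) fresh requests, oldest first;
   - (iii) other due requests, earliest wake time first;
   - (iv) a sleeping request, which is rushed;
   - (v) a held request, which is admitted without a timetable and rushed.
3. Under (M), batch one decode-iteration of every decode-phase running request. Fill the batch up to $b$ with prompt tokens, in order of entry. Under (A), run the next aligned chunk if there is one, and otherwise one decode-iteration of every running request.

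### 4.3 Latency Optimality Characterization

**Theorem 1 (Lower Bound).** *Under Assumption 1, for every $\eta>0$ there is $\varepsilon_0>0$, depending only on $\eta$ and the primitives, with the following property. For all $r$, all deadlines, all $M$ and all $0<\varepsilon\le\varepsilon_0$, every policy satisfies*
$$\mathrm{TTFT}+\frac{X_{\max}}{R^*}\,\mathrm{Tard}\ \ge\ (1-\eta)\,\frac{\kappa\xi}{\sigma}\exp\Big(-(1+\eta)\frac{\sigma\Omega}{\xi}\Big).$$

The proof is in Appendix A. The total work is at least that of one server of speed $r$. Averaged over a suitable window, on-time requests hold at most about $r\Omega$ of it. The rest belongs to waiting or overdue requests.

For the upper bound, let $T_b$ be the longest duration of a batch with at most $b$ tokens.

**Assumption 2.** *Every deadline is at least $D_0$, where $D_0=T_b$ under (M) and $D_0=T_b+bX^P_{\max}$ under (A).*

These are the natural bounds on the gaps produced by Sarathi-Serve with token budget $b$ and by RAD, respectively. Neither scheduler pauses requests deliberately.

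**Theorem 2 (Optimality of TIDE).** *There is a constant $F_0$, depending only on the primitives, such that for every $\eta>0$ there are $\delta,\gamma,\Omega_0>0$ with the following property. Suppose Assumptions 1 and 2 hold and $\Omega\ge\Omega_0$. Then, for every $r$, TIDE satisfies:*

*(a) For every $\rho<1$, memory never overflows and no request migrates. A node idles or starts a non-tight batch only when it has fewer than $b$ requests. The mean number of pending requests is bounded uniformly in time.*

*(b) If $0<\varepsilon\le\gamma$, both $\mathrm{Tard}$ and the fraction of late tokens are at most $e^{-\gamma\Omega}$. The median TTFT is at most $3F_0$.*

*(c) If $re^{-\gamma\Omega}\le\varepsilon\le\gamma$, then*
$$\mathrm{TTFT}\ \le\ F_0+(1+\eta)\,\frac{\kappa\xi}{\sigma}\exp\Big(-(1-\eta)\frac{\sigma\Omega}{\xi}\Big).$$

Fractions and medians refer to long-run expected frequencies. The proof is in Appendix B.

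Let $\rho^*(F)$ be the supremum of the loads $\rho<1$ at which some policy has $\mathrm{TTFT}\le F$ and $\mathrm{Tard}\le1/\Omega$. Let $\Lambda$ be the Lambert function, defined by $\Lambda(u)e^{\Lambda(u)}=u$.

**Corollary 1 (Serving Capacity).** *Suppose Assumptions 1 and 2 hold, $\Omega\to\infty$, $F\ge2F_0$ and $\log(rF)=o(\Omega)$. Then*
$$r\big(1-\rho^*(F)\big)=(1+o(1))\,\frac{\xi}{\Omega}\,\Lambda\Big(\frac{\kappa\Omega}{F}\Big),$$
*and TIDE attains this asymptotically.*

The right side is asymptotic to $\xi\log\Omega/\Omega$ for fixed $F$, and to $\kappa\xi/F$ when $F/\Omega\to\infty$. The proof is in Appendix C.

## 5 Practical Insights from Theory

***Deferral and shared nodes are both needed.*** The next result is also proved in Appendix C.

**Corollary 2.** *(i) Fix $G$. Every policy whose gaps between tokens never exceed $G$ has $\mathrm{TTFT}\ge(1-o(1))\kappa\xi/\sigma$ as $\sigma\to0$. This covers RAD, and Sarathi-Serve with a fixed token budget.*

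*(ii) Every policy with a fixed partition into prefill-only and decode-only nodes has $\mathrm{TTFT}\ge\mathbb E[(X^P)^2]/(2X^P_{\max}\sigma)$, whatever the deadlines.*

For example, let $\sigma=2\xi\log\Omega/\Omega$ and $\log r=o(\Omega)$. TIDE then has mean TTFT at most $F_0+o(1)$. Both classes in Corollary 2 have mean TTFT at least of order $\Omega/\log\Omega$. Disaggregation suffers this loss even with the best partition, because prefill nodes cannot use the time freed by slowing decodes.

***A little TBT slack stores a lot of work.*** Let $u_i$ be the work of a request's $i$th decode-iteration. With ample memory,
$$\Omega=\mu\,\mathbb E\Big[D_k\sum_{i=1}^{L^D}(i-1)u_i\Big].$$
Each pause postpones all later tokens, so the sum is quadratic in the output length. As an illustration, give all tokens equal work and use the median lengths reported in [4], namely $L^P=1730$ and $L^D=415$. A deadline of $0.5$ seconds then gives $\Omega\approx20$ seconds.

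***Which requests to slow down.*** When memory binds, (2) fills stages in decreasing order of $R_s/m_s$. The requests to defer are those with the most expected remaining work per unit of cache. The others should run at full speed, whatever their tier. This refines the dynamic offset of SLAI, which responds to memory pressure by advancing all decodes.

***Cumulative deadlines give no asymptotic gain with ample memory.*** If $x_s=D_s$ is feasible in (2), Theorem 1 also holds for the weaker cumulative deadlines of [18]. See Remark 2.

***The median hides the trade-off.*** The evaluation in [4] uses median TTFT and 99th-percentile TBT. By Theorem 2(b), TIDE keeps the first bounded and the second within its deadline at loads arbitrarily close to $1$. The mean TTFT still diverges there, because a small fraction of requests waits a long time.

## 6 Conclusion

Near capacity, the trade-off among throughput, TTFT, TBT and memory is governed by the deferral capacity $\Omega$. A scheduler without migration attains it while keeping optimal tiling and throughput.

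The upper bound has limitations. It is asymptotic in $\Omega$ for a fixed length distribution, its constants are not optimized, and we have not evaluated TIDE experimentally. Deadlines are missed exponentially rarely, rather than never. Under aligned tiling, deadlines shorter than $T_b+bX^P_{\max}$ are not covered. Eviction and swapping lie outside the model.

## A Lower Bound Proof

In all appendices, $C$ and $c$ denote positive constants that depend only on the primitives and may change from line to line. Since there are finitely many stages, $c\Omega\le H\le C\Omega$.

Let $\mathcal F_t$ be the history observed by time $t$. Given $\mathcal F_t$, the output lengths of pending requests are independent. Each has its original law conditioned on its type and its progress.

Section A.1 bounds the work held by on-time requests. Section A.2 compares this with the total work.

### A.1 Work held by on-time requests

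Credit the work of each token uniformly over the duration of its batch. Let $w_j(t)$ be the remaining work of request $j$, and put
$$V(t)=\sum_jw_j(t),\qquad W(t)=\mathbb E[V(t)\mid\mathcal F_t].$$
By Assumption 1, $V$ decreases at rate at most $r$. Write $V=S+U$, where $S$ is the work of on-time requests and $U$ is the work of waiting and overdue requests.

**Lemma 1.** *For all $t$ and $T>0$,* $\ \mathbb E\big[\int_t^{t+T}S(\tau)\,d\tau\mid\mathcal F_t\big]\le r\Omega T+HW(t)$.

*Proof.* By linear programming duality, there is $\beta\ge0$ such that
$$\Omega=\beta M+\mu\sum_s v_sD_s(R_s-\beta m_s)^+ .$$
Moreover, $x_s=D_s$ on $\mathcal S^+=\{s:R_s>\beta m_s\}$. Call a request *old* if it arrived by time $t$, and *new* otherwise.

An old request $j$ spends at most $\sum_{s\in\mathcal S^+}D_s\le H$ time units on time in the stages of $\mathcal S^+$. Its remaining work is at most $w_j(t)$. These terms contribute at most $HW(t)$.

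For every other term of $S(\tau)$, condition on $\mathcal F_\tau$. A request in stage $s$ has conditional mean remaining work at most
$$R_s\le\beta m_s+(R_s-\beta m_s)^+.$$
By the memory limit, the terms $\beta m_s$ contribute at most $\beta rMT$.

The terms $(R_s-\beta m_s)^+$ are now nonzero only for new requests. The expected number of these that reach stage $s$ by time $t+T$ is at most $\lambda v_sT\le r\mu v_sT$. Each is on time there for at most $D_s$. Summing over stages and using the dual identity proves the lemma. ∎

### A.2 Proof of Theorem 1

Fix a small $\delta>0$, let $T=H/\delta$, and assume $\varepsilon\le\delta^2$. For $\tau\ge t$,
$$\mathbb E[V(\tau)\mid\mathcal F_t]\ge W(t)-\sigma(\tau-t).$$
Also $\sigma T\le C\delta r\Omega$. Lemma 1 and $U\ge0$ therefore give
$$\frac1T\,\mathbb E\Big[\int_t^{t+T}U(\tau)\,d\tau\ \Big|\ \mathcal F_t\Big]\ge\big((1-\delta)W(t)-(1+C\delta)r\Omega\big)^+ . \tag{3}$$

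We next replace $W$ by $V$. Put $\alpha=\delta/X_{\max}$. By convexity, $e^{\alpha w}\le1+(1+\delta)\alpha w$ for $0\le w\le X_{\max}$. Conditional independence then yields $\mathbb E\,e^{\alpha(V-(1+\delta)W)}\le1$. Hence
$$\mathbb E\big(V-(1+\delta)W-\delta r\Omega\big)^+\le e_0:=\frac{X_{\max}}{\delta}\,e^{-\delta^2r\Omega/X_{\max}} .$$
The expectation of the right side of (3) is thus at least
$$(1-2\delta)\,\mathbb E\big(V(t)-(1+C\delta)r\Omega\big)^+-e_0 .$$

On every sample path, $V(t)$ is at least the workload of one server of speed $r$ with the same input. Let $t\to\infty$ and integrate the lower bound in (1). This gives
$$\liminf_{t\to\infty}\frac1t\int_0^t\mathbb EU(\tau)\,d\tau\ \ge\ (1-C\delta)\,\frac{\xi}{\varepsilon}\,e^{-(1+C\delta)\varepsilon r\Omega/\xi}-e_0 .$$
If $\varepsilon\le c\delta^2$, then $e_0$ is at most $\delta$ times the first term, for every value of $r\Omega$. Indeed, its prefactor is smaller by the required factor and its exponent is more negative.

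Nothing beyond its type is known about the length of a waiting request. Therefore
$$\mathbb EU\le R^*\,\mathbb E[\text{number waiting}]+X_{\max}\,\mathbb E[\text{number overdue}].$$
Divide by $\lambda R^*\le r/\kappa$ and choose $\delta$ small in terms of $\eta$. ∎

**Remark 2.** Suppose $x_s=D_s$ is feasible, and token $i$ is instead due $(i-1)D_k$ after the first token. An old request is then on time for at most $H$. A new request contributes at most $D_k\sum_i(i-1)u_i$ to $\int S$, and this has mean $\Omega/\mu$. So Lemma 1 and Theorem 1 remain true.

## B Optimality of TIDE Proof

The proof has the following steps.

1. Section B.1 records the properties that hold on every sample path.
2. Section B.2 shows that admissions are regular over windows of order $\Omega$, and that regularity alone ensures the deadlines.
3. Section B.3 controls the admitted work and balances the nodes.
4. Section B.4 shows that the admitted work is stored in sleeping requests, so that few requests are fresh.
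5. Section B.5 compares the cluster with one fast server and completes the proof.

Constants $C',c'$ may depend on $\delta$, whereas $C,c$ may not. We first choose $\delta$ small, and then take $\Omega$ large in terms of $\delta$. The state at any time is observed after the decisions made at that time. A request is *taken* when it joins the running set.

### B.1 Sample path properties

Some $x_s$ is at least $c\Omega$, so some $y_s$ is positive. The definitions give
$$\Omega'\ge(1-C\delta)\Omega,\qquad c\Omega\le M'\le\min(M,C\Omega),\qquad \mu\sum_sv_sm_sy_s\le M'-c\delta\Omega . \tag{4}$$
Every nonzero $y_s$ lies in $[\delta\Omega,\,D_s-\delta\Omega]$.

An incomplete running set has fewer than $b$ members, so at most $b$ requests are ever running. Step 1 of Algorithm 1 therefore keeps memory at most $M'$. A complete running set gives a tight batch. Hence a node idles or starts a non-tight batch only when all its requests are running and there are fewer than $b$ of them.

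A running decode-phase request receives its next token within $D_0$. Under (M), it is in the next batch. Under (A), at most $b$ prefills precede the next decode batch, since a prefilled request remains running until that batch. Under (M), the oldest running prefill also advances in every batch. In both cases, each stay in the running set lasts at most $C$.

For a timetabled request, say that its prompt and first decode-iteration are *released* at $z_0$, and that decode-iteration $i+1$ is released at $z_i$. Work released at time $z_0$ is *immediate*. An unrushed request never has an unreleased token scheduled. Distinct release times of a request are at least $\delta\Omega$ apart.

### B.2 Regular admissions and deadlines

Fix a node. Attach both coins of Section 4.1 to every arrival. Call an arrival *plain* if it samples this node first and both coins fail. Plain arrivals are admitted at once. They form a Poisson process of rate $\rho\mu(1-\delta^4)(1-\delta^3)$ with i.i.d. marks $(k,L^D)$.

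Every other timetabled admission occurs at a clock ring or at an arrival that samples the node and has a successful coin. These *exceptional* points form an independent Poisson process of rate at most $C\delta^3$.

Let $K$ be a sufficiently large constant, independent of $\delta$. For $t\ge K\Omega$, let $\mathcal G_t$ be the following event. For every interval $J\subset[t-K\Omega,t]$ and every $(k,l)$, the number of timetabled admissions in $J$ of type $k$ and length $l$ is within $C\delta^3\Omega$ of $\rho\mu\,\mathbb P(k,L^D=l)\,|J|$. Poisson Chernoff bounds, applied on a grid of mesh $\delta^3\Omega$, give
$$\mathbb P(\mathcal G_t^c)\le e^{-c'\Omega}. \tag{5}$$

Each release time is the admission time plus a fixed offset of at most $H$. In particular, a request with $z_{i-1}\le\tau<z_i$ was admitted in a specified interval of length $y_{(k,i)}$. Summing over types and lengths gives the following on $\mathcal G_t$, for all times $\tau$ and intervals $J$ in $[t-K\Omega+H,\,t]$.

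- **(G1)** The sleeping requests at $\tau$ use memory at most $M'-c\delta\Omega$. This uses (4).
- **(G2)** The work released in $J$ is at most $|J|+C\delta^3\Omega$. Its immediate part is at most $(1-c)|J|+C\delta^3\Omega$, because some $y_s$ is positive.
- **(G3)** If $\varepsilon\le\delta^4$, the timetabled work admitted by $\tau$ and released after $\tau$ is at least $\Omega'-C\delta^3\Omega$.

Statements (G2) and (G3) describe the timetable, whether or not the work was rushed.

**Lemma 2.** *On $\mathcal G_t$, during $[t-H-2h,\,t]$ there is no refusal, and no parked request is more than $2h$ past its wake time. No request at the node is overdue during $[t-1,t]$.*

*Proof.* Suppose that at some time no parked request is more than $2h$ past its wake time. By (G2), at most $Ch$ requests are then due. By (G1), the parked memory is at most $M'-c\delta\Omega+Ch\le M'-2bm_{\max}$. So there is no refusal at that time.

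Now consider a maximal interval $(t_0,t_1)$ throughout which some request is critical. Within it the node takes only critical requests and starts only tight batches. It therefore works only on requests that were running or parked at $t_0$. There are at most $C\Omega$ of these, so $t_1-t_0\le C\Omega$. We choose $K$ so that (G1) and (G2) apply from time $t_0-2h$ whenever this interval meets $[t-H-2h,t]$.

Suppose that, within such an interval, a parked request first becomes $2h$ late at a time $\tau\le t$. We claim that every request taken in $(t_0,\tau)$ has its wake time in
$$J=[t_0-h,\ \tau-2h].$$
The lower limit holds because no request is critical at $t_0$. For a request taken by time $\tau-h$, the upper limit holds because that request is critical. For one taken later, it holds because earlier wake times have priority.

There is no refusal in $(t_0,\tau)$. Each request taken is at most $2h$ late and runs for at most $C$, and $2h+C<\delta\Omega$. It thus finishes or is parked again before its next release time. Apart from the $b$ requests running at $t_0$, the node therefore processes only work released in $J$. By (G2),
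$$\tau-t_0-C\le(\tau-t_0-h)+C\delta^3\Omega .$$
This is impossible, since $h=\delta^2\Omega$. The first assertion follows.

A request that is not parked in its current stage receives its token within $D_0\le D_s$. A request parked in stage $s=(k,i)$ entered that stage no earlier than $z_{i-1}$, so $y_s>0$. During $[t-1,t]$, the time since its latest token is at most $y_s+2h+D_0\le D_s$. ∎

### B.3 Admitted work and load balance

Let $\Delta$ denote an increment from an integer time $j$ to $j+1$. At most $C$ tokens finish at a node in this step. Thus $|\Delta A_\nu|$ and $|\Delta W_\nu|$ are at most $C$ times one plus the number of arrivals and rings at that node. Their conditional exponential moments of any fixed order are uniformly bounded. In particular, for small $|\alpha|$,
$$\mathbb E[e^{\alpha\Delta}\mid\mathcal F_j]\le1+\alpha\,\mathbb E[\Delta\mid\mathcal F_j]+C\alpha^2 . \tag{6}$$

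During the step, node $\nu$ receives arrivals at rate $\rho\mu(1+\delta^4g_\nu)$, where
$$g_\nu=\frac1r\sum_{\nu'}\operatorname{sign}\big(W_{\nu'}(j)-W_\nu(j)\big).$$
Learning about output lengths does not change a load in conditional mean. Hence
$$\mathbb E[\Delta W_\nu\mid\mathcal F_j]=\rho(1+\delta^4g_\nu)-1+\iota_\nu . \tag{7}$$
Here $\iota_\nu\in[0,C]$ is the expected idle time plus the expected excess of duration over work for batches started in the step.

By Section B.1, there is a constant $C_1$ such that a node with $W_\nu(j)>C_1$ neither idles nor starts a non-tight batch in the step. For such a node, $\iota_\nu=0$.

**Lemma 3.** *For every integer $j$ and every $u\ge0$,*
$$\mathbb P\big(A_\nu(j)>\Omega'+u\big)\le C'e^{-c'u}.$$
*If $\varepsilon\le\delta^4$, then also*
$$\mathbb P\big(N^h_\nu(j)>0,\ A_\nu(j)<\Omega'-u\big)\le C'e^{-c'u}.$$

*Proof.* Drop the index $\nu$. If $A(j)>\Omega'$, the node has at least $c\Omega$ admitted requests. In the next step it stays busy, starts only tight batches, and does not use rule (v). Therefore
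$$\mathbb E[\Delta A\mid\mathcal F_j]\le(1+\delta^4)(1-c\delta^3)-1\le-c\delta^3 .$$
By (6), for small $\alpha>0$ the process $Z(j)=e^{\alpha(A(j)-\Omega')}$ satisfies
$$\mathbb E[Z(j+1)\mid\mathcal F_j]\le(1-c')Z(j)+C. \tag{8}$$
Thus $\sup_j\mathbb EZ(j)\le C'$, and Markov's inequality gives the first bound.

For the second bound, take $Z(j)=e^{\alpha(\Omega'-A(j))}\mathbf 1\{N^h(j)>0\}$. If $A(j)>\Omega'$, then $\mathbb E[Z(j+1)\mid\mathcal F_j]\le C$.

If $A(j)\le\Omega'$, no new request is held during the step. Let $\widetilde\Delta$ be $\Delta A$ plus $R^*$ times the number of rings that find no held request. On $\{N^h(j+1)>0\}$ we have $N^h(j)>0$ and $\widetilde\Delta=\Delta A$. Hence $Z(j+1)\le Z(j)e^{-\alpha\widetilde\Delta}$. Moreover,
$$\mathbb E[\widetilde\Delta\mid\mathcal F_j]\ge\rho(1-\delta^4)+\delta^3R^*-1\ge c\delta^3 .$$
Since (6) also applies to $\widetilde\Delta$, inequality (8) holds again. ∎

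Let $\bar W$ be the average load and let $\Gamma=\max_\nu|W_\nu-\bar W|$.

**Lemma 4.** *If $\rho\ge1/2$, then $\mathbb P(\Gamma(j)>u)\le C're^{-c'u}$ for every integer $j$ and every $u\ge0$.*

*Proof.* We adapt the potential of [14]. Put
$$d_\nu=W_\nu(j)-\bar W(j),\qquad f_\nu=\sinh(\alpha d_\nu),\qquad \Phi=\sum_\nu\cosh(\alpha d_\nu).$$
Let $\bar f$ be the average of the $f_\nu$. By Jensen's inequality, $\Delta\bar W$ also has bounded exponential moments. Taylor's theorem and (7) give
$$\mathbb E[\Delta\Phi\mid\mathcal F_j]\le\alpha\sum_\nu(f_\nu-\bar f)(\rho\delta^4g_\nu+\iota_\nu)+C\alpha^2\Phi .$$

If $\iota_\nu>0$, then $d_\nu\le d_{\nu'}+C_1$ for all $\nu'$, and so $f_\nu-\bar f\le C\alpha\Phi/r$. The terms with $\iota_\nu$ thus contribute at most $C\alpha^2\Phi$.

Let $d_*$ be a median of the $d_\nu$. Put $f_*=\sinh(\alpha d_*)$ and $Q=\sum_\nu|f_\nu-f_*|$. Since $\sum_\nu g_\nu=0$ and a median minimizes absolute deviation,
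$$\sum_\nu(f_\nu-\bar f)g_\nu=-\frac1{2r}\sum_{\nu,\nu'}|f_\nu-f_{\nu'}|\le-\frac Q2 .$$

We claim that $Q\ge r|f_*|/2$. By symmetry, assume $d_*>0$. At least $r/2$ of the $d_\nu$ are at least $d_*$, and all the $d_\nu$ sum to zero. So the negative ones number at most $r/2$, and their absolute values sum to at least $rd_*/2$. Convexity of $\sinh$ on $[0,\infty)$ proves the claim.

It follows that $\Phi-r\le\sum_\nu|f_\nu|\le Q+r|f_*|\le3Q$. Hence
$$\mathbb E[\Delta\Phi\mid\mathcal F_j]\le-\frac{\alpha\delta^4}{12}(\Phi-r)+C\alpha^2\Phi .$$
Taking $\alpha=c\delta^4$ gives $\sup_j\mathbb E\Phi\le C'r$. Markov's inequality completes the proof. ∎

### B.4 The fresh queue

Let $N^f$ be the number of fresh requests at the node.

**Lemma 5.** *If $\varepsilon\le\delta^4$, then $\mathbb EN^f(t)\le C$ for every integer $t\ge K\Omega$.*

*Proof.* Define $\widehat A$ as $A$ was defined, but with the true output lengths. Let $\mathcal E_t$ be the event that $\mathcal G_t$ holds and that $\widehat A(j)\le\Omega'+2\delta^3\Omega$ at all integers $j\in[t-2h-1,t]$.

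When $A(j)\le\Omega'+\delta^3\Omega$, the difference $\widehat A(j)-A(j)$ is a sum of at most $C\Omega$ bounded terms. Given $\mathcal F_j$, these terms are independent and centered. Lemma 3, Hoeffding's inequality and (5) give $\mathbb P(\mathcal E_t^c)\le e^{-c'\Omega}$.

We work on $\mathcal E_t$. There, $\widehat A(z)\le\Omega'+C\delta^3\Omega$ for all $z\in[t-2h,t]$, and Lemma 2 excludes refusals. Call a time *slack* if no request is fresh or due. In the absence of refusals, a node rushes a request, idles, or starts a non-tight batch only at slack times.

*Step 1: At every $z\in[t-2h,t]$, at most $C\delta^3\Omega$ requests are fresh or due.* Let $B(z)$ be the work that has been released but not scheduled. Each fresh or due request contributes at least $c$ to $B(z)$, so it suffices to bound $B(z)$.

Let $z'$ be the supremum of the slack times up to $z$. At a slack time, $B\le bX_{\max}$.

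Suppose first that $z-z'\le H$. After $z'$ the node starts only tight batches and rushes no further request. It therefore schedules released work of at least $z-z'-C$. By (G2), $B(z)\le C\delta^3\Omega$.

Suppose next that $z-z'>H$. A request with unreleased work at $z$ was admitted after $z-H$, so it has not been rushed. All the work in (G3) is therefore still unscheduled, and
$$B(z)\le\widehat A(z)-(\Omega'-C\delta^3\Omega)\le C\delta^3\Omega .$$

*Step 2: Let $z\in[t-2h,t-h]$. If $(z,z+h]$ has no slack time, then some request taken in it is neither fresh nor already due at $z$.* Suppose not. The node schedules work of at least $h-T_b$ in this interval.

By Step 1, the requests that were running, fresh or due at $z$ account for at most $C\delta^3\Omega$. All other scheduled work belongs to requests admitted after $z$. That work is immediate, because $h<\delta\Omega$. By (G2),
$$h-T_b\le(1-c)h+C\delta^3\Omega,$$
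which is impossible for small $\delta$.

*Step 3: Fresh requests have priority during $(t-h,t]$.* Suppose a request were critical at some $\tau\in(t-h,t]$. It would be due throughout $[\tau-h,\tau]$. Only fresh requests and requests with no later wake time could be taken in that interval. This contradicts Step 2, so no request is critical in $(t-h,t]$.

By Step 2 again, the fresh queue is empty at some time in $(t-h,t]$. Let $t_0$ be the supremum of these times. In $(t_0,t]$ the node takes only fresh requests, starts tight batches, and gives those requests only their immediate work. Therefore
$$cN^f(t)\le C+\sup_{0\le u\le t}\big(I[u,t]-(t-u)\big).$$
Here $I$ counts the immediate work of plain arrivals, plus $X_{\max}$ for each exceptional point. It is a compound Poisson process with bounded jumps and mean rate at most $1-c$. By the Pollaczek–Khinchine formula, the supremum has mean at most $C$.

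Finally, $N^f\le CA$ always, and $\mathbb E[A(t)^2]\le C'\Omega^2$ by Lemma 3. By the Cauchy–Schwarz inequality, the event $\mathcal E_t^c$ contributes at most $1$ to $\mathbb EN^f(t)$. ∎

### B.5 Proof of Theorem 2

In this subsection, $V(t)$ is the total load computed with the true output lengths. Thus $r\bar W(t)=\mathbb E[V(t)\mid\mathcal F_t]$. Let $V^\circ(t)$ be the workload of one server of speed $r(1-\delta\varepsilon)$ with the same input. That server has load at most $1-(1-\delta)\varepsilon$.

**Lemma 6.** *If $1/2\le\rho<1$, then at every integer $t\ge1$,*
$$V(t)\le V^\circ(t)+rY(t),\qquad\text{where}\quad \mathbb P(Y(t)>u)\le C'\frac r\varepsilon\,e^{-c'u}\quad(u\ge0).$$

*Proof.* Let $j<t$ be the last integer such that some node idles or starts a non-tight batch in $[j,j+1]$. The value $j=0$ qualifies, since the system starts empty. That node has load at most $C_1$ at time $j$, so $\bar W(j)\le C_1+\Gamma(j)$.

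True remaining work is at most $C$ times its conditional mean. Hence $V(j)\le Cr(1+\Gamma(j))$. After $j+1$, all nodes are busy and start only tight batches. Therefore
$$V(t)\le Cr(1+\Gamma(j))+\big(\text{work arriving in }(j,t]\big)-r(t-j).$$
This proves the inequality with
$$Y(t)=\max_{0\le j<t}\big(C(1+\Gamma(j))-\delta\varepsilon(t-j)\big)^+.$$
Lemma 4 and a union bound over $j$ give the tail estimate. ∎

*Part (a).* The sample path statements were proved in Section B.1. For $\rho\ge1/2$, Lemma 6 bounds $\mathbb EV(t)$ uniformly in $t$. For $\rho<1/2$, equation (7) gives each $W_\nu$ a negative drift above $C_1$, and the argument for (8) bounds its mean. A node has at most $b+CW_\nu$ requests, so (a) follows.

*Part (b).* Take $\gamma\le\delta^4$. A node has at most $C\Omega$ started requests and delivers at most $C$ tokens per unit time. Lemma 2 and (5) therefore bound $\mathrm{Tard}$ and the fraction of late tokens by $e^{-\gamma\Omega}$, for small enough $\gamma$.

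A waiting request that is not held is fresh or running. By Lemma 5, the mean number of these at a node is at most $C$ at large integer times. Between integer times, this bound grows only by the mean number of admissions, which is at most $C$. These requests thus contribute at most a constant $F_1$ to TTFT, and $F_1$ does not depend on $\delta$.

At most a fraction $\delta^3$ of requests is ever held. By Markov's inequality, the fraction whose time to first token exceeds $3F_1$ is at most $1/3+\delta^3\le1/2$.

*Part (c).* It remains to count the held requests. At integer times,
$$R^*N^h_\nu=W_\nu-A_\nu\le(\bar W-\Omega'+2\delta\Omega)^++(\Gamma-\delta\Omega)^++(\Omega'-\delta\Omega-A_\nu)^+\,\mathbf 1\{N^h_\nu>0\}.$$
Since $r/\varepsilon\le e^{\gamma\Omega}$, Lemmas 3 and 4 show that the last two terms each have mean at most $1$ when $\gamma$ is small.

By conditional Jensen's inequality and Lemma 6, the first term has mean at most
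$$\mathbb E\Big(\frac{V^\circ}{r}-\Omega'+3\delta\Omega\Big)^++\mathbb E(Y-\delta\Omega)^+ .$$
The second expectation is again at most $1$. For the first, integrate the upper bound in (1), where now $\theta\ge(1-C\delta)\varepsilon/\xi$, and use (4). We obtain
$$R^*\,\mathbb EN^h_\nu\le3+(1+C\delta)\,\frac{\xi}{\sigma}\,e^{-(1-C\delta)\sigma\Omega/\xi}.$$

Between integer times, $\mathbb EN^h_\nu$ grows by at most $C$. Multiply by $r/(\lambda R^*)=\kappa/\rho$ and add $F_1$. This gives
$$\mathrm{TTFT}\le F_0+(1+C\delta)\,\frac{\kappa\xi}{\sigma}\,e^{-(1-C\delta)\sigma\Omega/\xi},$$
with $F_0\ge F_1$ independent of $\delta$. Choosing $\delta$ small in terms of $\eta$ completes the proof. ∎

## C Proofs of the Corollaries

### C.1 Proof of Corollary 1

Put $\zeta=\Lambda(\kappa\Omega/F)$. Then
$$\frac{\min(1,\kappa\Omega/F)}{e}\le\zeta\le\log\Big(1+\frac{\kappa\Omega}{F}\Big).$$
Fix $a>0$ and let $\sigma=a\xi\zeta/\Omega$. The hypotheses give $\varepsilon\to0$ and $\log(r/\varepsilon)=o(\Omega)$, so both theorems eventually apply. Since $\kappa\Omega=F\zeta e^\zeta$,
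$$\frac{\kappa\xi}{\sigma}\,e^{-(1\pm\eta)\sigma\Omega/\xi}=\frac Fa\,e^{(1-(1\pm\eta)a)\zeta}. \tag{9}$$

Let $a<1$ and take $\eta$ small. The bound in Theorem 1 is then at least $(1-\eta)F/a$. This eventually exceeds $F+X_{\max}/(R^*\Omega)$. The bound is larger for every smaller $\sigma$, so none of these loads is feasible.

Let $a>1$ and take $\eta$ small. If $F\ge\sqrt\Omega$, then (9) and Theorem 2(c) give $\mathrm{TTFT}\le F_0+(1+\eta)F/a$, which is eventually at most $F$. If $F<\sqrt\Omega$, then $\zeta\to\infty$, and they give $\mathrm{TTFT}\le F_0+o(F)\le F$. In both cases, $\mathrm{Tard}\le1/\Omega$ by Theorem 2(b). Letting $a\to1$ proves the result. ∎

### C.2 Proof of Corollary 2

For (i), apply Theorem 1 with every deadline equal to $G$. Then $\mathrm{Tard}=0$ and the deferral capacity is at most $CG$. The exponential factor therefore tends to $1$ as $\sigma\to0$.

For (ii), let $r_P$ be the number of prefill nodes. At most $rM$ pending requests have produced a token. If TTFT is finite, the decode nodes must therefore keep up with their input, so $r-r_P\ge\lambda\mathbb E[X-X^P]$. Equivalently, $r_P-\lambda\mathbb EX^P\le\sigma$.

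The unfinished prefill work is at least the workload of one server of speed $r_P$ with job size $X^P$. By the Pollaczek–Khinchine formula, that workload has limiting mean at least $\lambda\mathbb E[(X^P)^2]/(2\sigma)$. All unfinished prefill work belongs to waiting requests, and each carries at most $X^P_{\max}$. Dividing by $\lambda X^P_{\max}$ proves (ii). ∎
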